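# Phase Transitions of Intrinsic Dimension Estimation by Maximum Likelihood in Isotropic Probabilistic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouveyron, Celeux and Girard proved that the unpenalized maximum likelihood (ML) criterion recovers the intrinsic dimension $d^*$ of the Gaussian isotropic PPCA model when the sample size $n$ grows and the model is fixed. Here the ambient dimension $p\ge3$, $d^*$ and both variances may vary with $n$, subject to $\limsup p/n<1$. Let $\gamma$ be the log-ratio of the arithmetic and geometric means of the population eigenvalues. We prove a finite-sample exponential error bound, and show that ML is consistent if $n\gamma/p\to\infty$ and inconsistent if $n\gamma/p\to0$. For $p\to\infty$, we determine whether the probability of exact recovery tends to 0 or to 1, except in the equality cases of a deterministic criterion. In particular, if $p\to\infty$ and $p=o(n)$, the critical value of $n\gamma/p$ is $32/(9\pi^2)$ when $d^*/p$ tends to 0 or 1, and $1/2$ when $d^*/p\to1/2$.

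**Index Terms**

Probabilistic PCA, isotropic model, intrinsic dimension, maximum likelihood, high-dimensional consistency, phase transition.

## 1 Introduction

Probabilistic PCA (PPCA) [22] turns the choice of a number of principal components into a model selection problem. Since PCA is mostly applied to data with many variables, it matters whether a selection rule stays reliable when $p$ grows with $n$. Likelihood-based rules fall into two families.

**Penalized criteria**

Bai, Choi and Fujikoshi [1] found gap conditions for the consistency of AIC and BIC when $p/n$ has a positive limit and $d^*$ is fixed. Modified penalties [9], [13] handle weaker signals, coming arbitrarily close to the threshold of Baik, Ben Arous and Péché [4], and also diverging numbers of components. The singular BIC is studied in [11]. In all these works the models are nested, so a penalty is indispensable.

**Unpenalized criteria**

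Zhu and Ghodsi [23] split the sample eigenvalues into two groups with a profile likelihood. Bouveyron, Celeux and Girard [8] considered covariance matrices with two distinct eigenvalues, and proved that the likelihood alone then selects $d^*$ consistently. Szwagier and Pennec [21, Prop. C.7] extended this to any known number of distinct eigenvalues. These are the closest results we know. Both keep $p$ and the covariance matrix fixed.

The present work determines how far the theorem of [8] extends. Propositions 2 and 3 and Corollary 1 assume Gaussian data, $p\to\infty$ and $p/n\to c\in[0,1)$.

- Proposition 1 gives a deterministic condition for exact recovery, and an explicit error bound for Gaussian data.
- Proposition 2 gives the sharp threshold when $d^*/p$ tends to 0 or 1.
- Proposition 3 gives a zero–one law when $d^*/p$ has a limit in $(0,1)$, apart from an equality case. Corollary 1 computes the threshold for $c=0$ and $d^*/p\to1/2$.

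Section 2 recalls the model and rewrites its likelihood as a clustering criterion. Section 3 states and proves the results. Section 4 evaluates them on examples, and Section 5 discusses their scope.

## 2 Isotropic Probabilistic PCA

### 2.1 The model

We observe $n$ independent $\mathcal N(\mu,\Sigma)$ vectors in $\mathbb R^p$, where
$$\Sigma=aP+b(I-P),\qquad a>b>0,$$
and $P$ is an orthogonal projection of rank $d^*\in\{1,\dots,p-1\}$. Put
$$N=n-1,\qquad c_n=p/N,\qquad \rho_n=d^*/p,\qquad \theta_n=a/b.$$
The strength of the signal is measured by
$$\gamma=\log\frac{\operatorname{tr}\Sigma/p}{(\det\Sigma)^{1/p}}=\log(1-\rho_n+\rho_n\theta_n)-\rho_n\log\theta_n .$$

Let $W$ be the empirical covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The ML criterion is scale invariant, so we normalize $W$ by $N$. Then $W=YY^t/N$, where $Y$ has $N$ independent $\mathcal N(0,\Sigma)$ columns. We assume $N\ge p$, since otherwise the likelihood is unbounded.

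Let $Z=\Sigma^{-1/2}W\Sigma^{-1/2}$ have eigenvalues $\zeta_1\ge\dots\ge\zeta_p$ and condition number $r=\zeta_1/\zeta_p$. By [10, Thm. II.13], for $y\ge0$,
$$\mathbb P\Big(\max_i|\sqrt{\zeta_i}-1|\ge\sqrt{c_n}+y/\sqrt N\Big)\le2e^{-y^2/2}.\tag{1}$$
The min–max principle gives
$$a\zeta_p\le\lambda_i\le a\zeta_1\quad(i\le d^*),\qquad b\zeta_p\le\lambda_i\le b\zeta_1\quad(i>d^*).\tag{2}$$

### 2.2 Inference as a clustering problem

Write $S_d=\sum_{i\le d}\lambda_i$, $\hat a_d=S_d/d$, $\hat b_d=(S_p-S_d)/(p-d)$ and $u_d=\log(\hat a_d/\hat b_d)$. As shown in [8], the ML estimator $\hat d$ minimizes
$$\phi_n(d)=d\log\hat a_d+(p-d)\log\hat b_d$$
over $1\le d\le p-1$. Ties may be broken arbitrarily.

For $0<t<1$ and $u\ge0$, define
$$G_t(u)=\log(1-t+te^u)-tu,\qquad \pi_t(u)=\frac{te^u}{1-t+te^u},$$
and let $K(t,s)=t\log\frac ts+(1-t)\log\frac{1-t}{1-s}$. Then $\gamma=G_{\rho_n}(\log\theta_n)$, and $\hat d$ maximizes the gain
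$$g_n(d)=\log(S_p/p)-\phi_n(d)/p=G_{d/p}(u_d)=K(d/p,S_d/S_p).\tag{3}$$

Let $V=\max\{s(1-s):t\le s\le\pi_t(u)\}\le1/4$. We have $G_t'=\pi_t-t$ and $G_t=\int_t^{\pi_t}\frac{s-t}{s(1-s)}ds$. Hence
$$(\pi_t-t)^2\le2VG_t,\qquad 0\le(\sqrt{G_t})'\le\sqrt{V/2}\le1/\sqrt8.\tag{4}$$
Moreover $G_t''(u)\le t(1-t)e^u$, so
$$G_t(u)\le t(1-t)u^2e^u/2.\tag{5}$$

Finally, put
$$\tau(a',b')=\frac{\log(a'/b')}{1/b'-1/a'},\qquad \tau_d=\tau(\hat a_d,\hat b_d).$$
The function $\tau$ extends smoothly to $(0,\infty)^2$, and lies strictly between its arguments when they differ. The first assertion below is Lloyd's fixed-point condition [16] for a Bregman divergence [5]. The second says that a wrong maximizer has two close group means, however strong the signal is.

**Lemma 1:** Let $W$ be positive definite and not scalar. Every maximizer $d$ of $g_n$ satisfies
$$\lambda_{d+1}\le\tau_d\le\lambda_d.\tag{6}$$
If moreover $d\ne d^*$, then $u_d\le2(r-1)$.

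*Proof:* Let $\ell_s(\lambda)=\log s+\lambda/s$. Then $\phi_n(d)+p$ is the minimum over $(a',b')$ of $\sum_{i\le d}\ell_{a'}(\lambda_i)+\sum_{i>d}\ell_{b'}(\lambda_i)$, attained at $(\hat a_d,\hat b_d)$. The difference $\ell_{\hat b_d}(\lambda)-\ell_{\hat a_d}(\lambda)$ has the sign of $\lambda-\tau_d$.

Suppose $\lambda_{d+1}>\tau_d$. Then $d+1<p$, because $\tau_d>\hat b_d\ge\lambda_p$. Moving $\lambda_{d+1}$ to the first group gives $\phi_n(d+1)<\phi_n(d)$, a contradiction. The case $\lambda_d<\tau_d$ is symmetric, which proves (6).

With $u=u_d$, both $\tau_d/\hat b_d=u/(1-e^{-u})$ and $\hat a_d/\tau_d=(e^u-1)/u$ are at least $1+u/2$. If $d>d^*$, then (2) and (6) give $\tau_d/\hat b_d\le\lambda_d/\hat b_d\le r$. If $d<d^*$, they give $\hat a_d/\tau_d\le\hat a_d/\lambda_{d+1}\le r$. □

## 3 Estimation of the intrinsic dimension when the model varies with $n$

### 3.1 A finite-sample bound

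**Proposition 1:**

(i) For any positive definite $W$, the inequality $3(r-1)<\sqrt{8\gamma}$ implies $\hat d=d^*$.

(ii) Let $s_\gamma=\tanh\big(\tfrac14\log(1+\sqrt{8\gamma}/3)\big)$. In the Gaussian model, if $N\ge p/s_\gamma^2$, then
$$\mathbb P(\hat d\ne d^*)\le2\exp\Big(-\tfrac12\big(s_\gamma\sqrt N-\sqrt p\big)^2\Big).$$

*Proof:* By (2), $|u_{d^*}-\log\theta_n|\le\log r\le r-1$. Under the hypothesis of (i), (4) gives
$$\sqrt{8g_n(d^*)}\ge\sqrt{8\gamma}-(r-1)>2(r-1).$$
In particular $W$ is not scalar. By (4) and Lemma 1, a maximizer $d\neq d^*$ would satisfy $\sqrt{8g_n(d)}\le u_d\le2(r-1)$, which is impossible.

For (ii), take $y=s_\gamma\sqrt N-\sqrt p$ in (1). Outside that event,
$$r<\Big(\frac{1+s_\gamma}{1-s_\gamma}\Big)^2=1+\frac{\sqrt{8\gamma}}3.\qquad\square$$

For a fixed model, (ii) and the Borel–Cantelli lemma give the theorem of [8], now with an exponential rate. For weak signals, $s_\gamma^2\sim\gamma/18$.

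In Sections 3.2 to 3.4 the data are Gaussian, and
$$p\to\infty,\qquad c_n\to c\in[0,1),\qquad\rho_n\to\rho\in[0,1],\qquad N\gamma/p\to\Lambda\in[0,\infty].\tag{7}$$
Limits of random quantities are in probability, and $C$ denotes constants depending only on these limits. By (1), with probability tending to 1,
$$\|Z-I\|\le C\sqrt{c_n},\qquad r-1\le C\sqrt{c_n}.\tag{8}$$
Hence ML is consistent if $\Lambda=\infty$, by Proposition 1(i).

### 3.2 Small or large intrinsic dimension

For $0<c<1$, let $A_c(t)$ be the integral over $[0,t]$ of the decreasing quantile function of the Marchenko–Pastur law with ratio $c$ and mean 1. Define
$$x_c=\sup_{0<t<1}\Big\{t\Big(\frac{1-t}{1-A_c(t)}\Big)^{(1-t)/t}-A_c(t)\Big\},$$
$$\Lambda_0(c)=\frac{\log(1+x_c)}c,\qquad\Lambda_1(c)=\frac1c\sup_{0<t<1}K(t,A_c(t)).$$
These numbers are positive because $A_c(t)>t$. They are finite because the law has compact support in $(0,\infty)$. Put also
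$$\Lambda_0(0)=\Lambda_1(0)=\frac{32}{9\pi^2}.$$

**Proposition 2:** Assume (7) with $\rho\in\{0,1\}$.

(i) If $\Lambda>\Lambda_\rho(c)$, then $\mathbb P(\hat d=d^*)\to1$.

(ii) If $\Lambda<\Lambda_\rho(c)$, then $\mathbb P(\varepsilon\le\hat d/p\le1-\varepsilon)\to1$ for some $\varepsilon>0$, so that $\mathbb P(\hat d=d^*)\to0$. If moreover $c=0$, then $\hat d/p\to1/2$.

*Proof:* We may assume $\Lambda<\infty$. We shall find a continuous positive function $g$ on $(0,1)$ such that
$$g_n(d^*)/c_n\to\Lambda,\qquad g_n(d)/c_n-g(d/p)\to0,\tag{9}$$
uniformly for $d/p$ in compact subsets of $(0,1)$.

By Lemma 1, (5) and (8), a maximizer $d\ne d^*$ has $g_n(d)/c_n\le Ct(1-t)$, where $t=d/p$. By (9), the maximum of $g_n/c_n$ is bounded away from zero. A wrong maximizer therefore has $t\in[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon>0$, with probability tending to 1. It follows that $\mathbb P(\hat d=d^*)$ tends to 1 if $g<\Lambda$ everywhere, and to 0 if $g>\Lambda$ somewhere. It remains to identify $g$. Write $S_d(Z)=\sum_{i\le d}\zeta_i$ and $\pi_n=\pi_{\rho_n}(\log\theta_n)$.

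*Situation $\rho=1$ or $c\Lambda=0$:* Here $\pi_n\to\rho$. This is clear if $\rho=1$, and otherwise follows from (4) and $\gamma\to0$. For $t=\rho_n$, we thus have $V\to0$ uniformly over $u\le\log(r\theta_n)$. Then (4) and (8) give
$$\sqrt{g_n(d^*)}=\sqrt\gamma+o_P(\sqrt{c_n}),\qquad\pi_n-\rho_n=o(\sqrt{c_n}).$$
Rescale so that $\operatorname{tr}\Sigma=p$. The trace norm of $\Sigma-I$ is then $2p(\pi_n-\rho_n)$. Since $W$ has the spectrum of $Z^{1/2}\Sigma Z^{1/2}$,
$$\max_d|S_d-S_d(Z)|\le2\zeta_1p(\pi_n-\rho_n)=o_P(p\sqrt{c_n}).$$

If $c>0$, the Marchenko–Pastur theorem and (3) give (9) with $g(t)=K(t,A_c(t))/c$. This settles the case $\rho=1$ and the case $\Lambda=0$.

If $c=0$, the spectral law of $(Z-I)/\sqrt{c_n}$ tends to the semicircle law on $[-2,2]$, by [3]. So (9) holds with $g(t)=H(t)^2/(2t(1-t))$, where $H(t)$ is the integral over $[0,t]$ of the decreasing semicircle quantile function. This $g$ is symmetric about $1/2$. For $t\le1/2$, write the quantile as $2y$ and put $k(y)=\frac4\pi\int_0^y\sqrt{1-s^2}\,ds=1-2t$. Then
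$$g(t)=\frac{32}{9\pi^2}\,\frac{(1-y^2)^3}{1-k(y)^2}.$$
The function $1-k(y)^2-(1-y^2)^3$ vanishes at 0 and 1. Its derivative has the sign of
$$6(1-y^2)\Big(\int_0^1\sqrt{\frac{1-s^2y^2}{1-y^2}}\,ds\Big)^{-1}-\frac{32}{\pi^2},$$
which decreases from a positive to a negative value. The function is therefore positive on $(0,1)$. So $g$ has its unique maximum $32/(9\pi^2)$ at $t=1/2$, which also proves the last claim of (ii).

*Situation $\rho=0$ and $c\Lambda>0$:* Take $b=1$ and put $x_n=\rho_n(\theta_n-1)$. From
$$0\le\log(1+x_n)-\gamma=\rho_n\log\theta_n\le\rho_n\log\frac{1+x_n}{\rho_n}$$
we get $x_n\to x=e^{c\Lambda}-1$.

Now $W$ has the spectrum of $Z+B$, where $B=(\theta_n-1)Z^{1/2}PZ^{1/2}$. This matrix is positive semidefinite of rank $d^*$, and $\operatorname{tr}B/p\to x$. For $d\ge d^*$, Ky Fan's maximum principle gives
$$\operatorname{tr}B+S_{d-d^*}(Z)\le S_d\le\operatorname{tr}B+S_d(Z).$$
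So $S_d/p=x+A_c(d/p)+o_P(1)$, uniformly in $d\ge d^*$. By (3), $g_n(d^*)\to\log(1+x)=c\Lambda$, and (9) holds with
$$c\,(\Lambda-g(t))=t\log\frac{x+A_c(t)}t+(1-t)\log\frac{1-A_c(t)}{1-t}.$$
The right side is positive for all $t$ if $x>x_c$, and negative for some $t$ if $x<x_c$. □

### 3.3 The spectrum when $d^*$ is proportional to $p$

Assume now (7) with $0<\rho<1$ and $\Lambda<\infty$. Then $(\theta_n-1)/\sqrt{c_n}$ has a finite limit $\delta\ge0$, and $\theta_n\to\theta=1+\sqrt c\,\delta$. The number $\delta$ is determined by $G_\rho(\log\theta)=c\Lambda$ if $c>0$, and by $\rho(1-\rho)\delta^2=2\Lambda$ if $c=0$. Take $b=1$ and $P$ diagonal, and set
$$M=\frac{W-I}{\sqrt{c_n}},\qquad\bar\sigma=1-\rho+\rho\theta,\qquad\Delta=\big((\rho\theta^2)^{1/3}+(1-\rho)^{1/3}\big)^{3/2}.$$
Let $\xi_1\ge\dots\ge\xi_p$ be the eigenvalues of $M$. They are bounded on the event (8). We use three standard facts.

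**(F1)** The spectral law of $M$ tends to a compactly supported law $F$. Its Stieltjes transform $m^0(z)=\int(x-z)^{-1}dF(x)$ satisfies
$$m^0=\rho m_1^0+(1-\rho)m_2^0,\qquad m_j^0=\frac1{D_j-z-\sigma_jv^0},\qquad v^0=\sqrt c+(1+\sqrt c\,z)m^0,\tag{10}$$
where $(D_1,\sigma_1)=(\delta,\theta)$ and $(D_2,\sigma_2)=(0,1)$.

**(F2)** The function $m^0$ extends continuously to the real line. The substitution $\omega=(z+v^0)/(1-\sqrt c\,v^0)$ turns (10) into
$$z=\psi(\omega):=\omega+\sqrt c\,\bar\sigma+\frac{\rho\theta^2}{\omega-\delta}+\frac{1-\rho}\omega .$$
The density of $F$ at $x$ is $\operatorname{Im}\omega/(\pi|1+\sqrt c\,\omega|^2)$, where $\omega$ is the root of $\psi(\omega)=x$ in the upper half-plane. It is zero if there is no such root. If $\delta\le\Delta$ the support is an interval, and if $\delta<\Delta$ the density is positive in its interior. If $\delta>\Delta$ the support consists of two intervals, and the upper one has mass $\rho$.

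**(F3)** Let $Q$ be the decreasing quantile function of $F$. Then $\xi_{d^*}\to Q(\rho-)$ and $\xi_{d^*+1}\to Q(\rho+)$.

For $c>0$, after an affine change of variable, (F1) is the theorem of [19] and (F2) follows from [20]. The splitting condition $\delta>\Delta$ says that $\psi'$ is positive somewhere on $(0,\delta)$; see also [17]. Fact (F3) follows from (F1) if $\delta\le\Delta$, and is the exact separation theorem [2] otherwise.

The case $c=0$ reduces to this one. Fix a small $c'>0$, and build $Z'$ and $M'$ from $\lceil p/c'\rceil$ columns with covariance $I+\sqrt{c'}\delta P$. By orthogonal invariance, $Z$ and $Z'$ can be given the same ordered eigenvectors. The ordered eigenvalues of $(Z-I)/\sqrt{c_n}$ and $(Z'-I)/\sqrt{c'}$ converge uniformly to the semicircle and standardized Marchenko–Pastur quantiles, which are uniformly close for small $c'$.

In operator norm, $M=\delta P+(Z-I)/\sqrt{c_n}+o_P(1)$, and the analogous formula for $M'$ has error $O(\sqrt{c'})$. Thus $\|M-M'\|\le\varepsilon(c')+o_P(1)$, with $\varepsilon(c')\to0$ as $c'\to0$. Weyl's inequality transfers (F1) and (F3) to $c=0$. Equation (10) then describes a free convolution with the semicircle law, for which (F2) follows from [6].

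We also need eigenvalues near a given point at scale $1/p$. The local laws of [15] lose a factor $p^\varepsilon$, so we prove what is required. The method combines loop equations, as in [7], with a descent through scales, as in [12].

**Lemma 2:** Suppose that $F$ has positive density at $E_0$. There is a constant $C$, which may depend on $E_0$, such that for every deterministic sequence $E_n\to E_0$ and every $L>0$,
$$\limsup_n\mathbb P\big(\min_i|\xi_i-E_n|\ge L/p\big)\le C/L .$$

*Proof:* Let $P_1=P$ and $P_2=I-P$, with ranks $p_1$ and $p_2$. In formulas at finite $n$, read $\sigma_1=\theta_n$ and $D_1=(\theta_n-1)/\sqrt{c_n}$. For $z=E_n+i\eta$ with $1/p\le\eta\le1$, put
$$R=(M-z)^{-1},\qquad m_j=\operatorname{tr}(P_jR)/p_j,\qquad m=\operatorname{tr}R/p,\qquad \mathbf m=(m_1,m_2).$$
Since $RW=\sqrt{c_n}I+(1+\sqrt{c_n}z)R$, the quantities
$$v=\operatorname{tr}(RW)/p,\qquad\mathcal E_j=1+(z-D_j+\sigma_jv)m_j$$
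are polynomials in $\mathbf m$ with bounded coefficients.

*Step 1: approximate equations.* Let $\Phi$ be a smooth compactly supported function of $\mathbf m$, and let $\nabla\Phi$ be its gradient with respect to the symmetric matrix $M$. For a column $y$ of $Y$, we have $\partial M/\partial y_k=(e_ky^t+ye_k^t)/(N\sqrt{c_n})$. Gaussian integration by parts in $\mathbb E[\Phi\,y^tP_jRy]$, averaged over the columns, yields
$$\mathbb E[\mathcal E_j\Phi]=\frac{\sigma_j}{p\,p_j}\,\mathbb E\big[2\operatorname{tr}(P_jRW\nabla\Phi)-\Phi\operatorname{tr}(P_jRWR)\big].$$
On the support of $\Phi$, $\|R\|_F^2=p\operatorname{Im}m/\eta\le Cp/\eta$. Also $\|RW\|\le C/\eta$ and $\nabla m_j=-RP_jR/p_j$. The two terms in brackets are thus $O(\eta^{-2})$ and $O(p/\eta)$. Taking $\Phi=\chi(\mathbf m)\overline{\mathcal E_j}$, for a fixed smooth compactly supported $\chi\ge0$, gives
$$\mathbb E\big[\chi(\mathbf m)|\mathcal E_j|^2\big]\le C_\chi/(p\eta).\tag{11}$$

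*Step 2: an isolated solution.* Since $\operatorname{Im}v^0(E_0)>0$, the vector $\mathbf m^*=(m_1^0(E_0),m_2^0(E_0))$ is finite. It solves the limiting system $\mathcal E_1=\mathcal E_2=0$ at $z=E_0$. This system has finitely many solutions, because $v$ determines $\mathbf m$ and satisfies a nontrivial rational equation.

Use the maximum norm on $\mathbb C^2$. Choose $0<\varrho<\operatorname{Im}m^0(E_0)/4$ so that no other solution lies within $2\varrho$ of $\mathbf m^*$. By compactness there are $\varepsilon_0,\eta_0>0$ such that, for large $n$ and all $\eta\le\eta_0$,
$$\max_j|\mathcal E_j|\ge\varepsilon_0\quad\text{whenever}\quad\varrho\le|\mathbf m-\mathbf m^*|\le2\varrho .$$
By (11), $\mathbf m$ lies in this shell with probability at most $C/(p\eta)$.

Reduce $\eta_0$ so that $(m_1^0,m_2^0)(E_0+i\eta_0)$ is within $\varrho/2$ of $\mathbf m^*$. At $\eta=\eta_0$ the vector $\mathbf m$ is bounded, so (11) gives $\mathcal E_j\to0$, while (F1) gives $m\to m^0$. Hence $|\mathbf m-\mathbf m^*|<\varrho$ at $\eta_0$, with probability tending to 1.

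*Step 3: descent.* The spectral representation shows that replacing $\eta$ by $\eta/(1+\nu)$ changes $m_j$ by at most $\nu\operatorname{Im}m_j$. For a small fixed $\nu>0$, one such step cannot jump across the shell. Sum the shell probabilities over the grid $\eta_0(1+\nu)^{-l}$, $l\geq0$, down to a grid point $\eta\ge1/p$. With probability at least $1-C/(p\eta)-o(1)$, we obtain $|\mathbf m-\mathbf m^*|<\varrho$ at all these points, and hence
$$1/C\le\operatorname{Im}m\le C.\tag{12}$$

Let $\eta'$ be the largest grid point not exceeding $L/p$, and let $\eta=\eta'(1+\nu)^{-l_0}$. If all $|\xi_i-E_n|\ge L/p$, then
$$\operatorname{Im}m(E_n+i\eta)\le2(\eta/\eta')\operatorname{Im}m(E_n+i\eta').$$
This contradicts (12) when the constant $l_0$ is large. Since $p\eta\ge L/C$, the lemma follows for large $L$. For bounded $L$ it is trivial. □

### 3.4 A zero–one law when $d^*$ is proportional to $p$

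Let $H(t)=\int_0^t(Q(s)-\rho\delta)\,ds$, and define
$$g(t)=\begin{cases}c^{-1}K\big(t,\;t+\sqrt c\,H(t)/\bar\sigma\big),&c>0,\\[2pt] H(t)^2/(2t(1-t)),&c=0,\end{cases}\qquad\quad\kappa=\inf_{t\in(0,1),\,t\ne\rho}\frac{g(\rho)-g(t)}{|t-\rho|}.$$
The number $\kappa$ depends only on $(c,\rho,\delta)$, through the explicit density in (F2).

**Proposition 3:** Assume (7) with $0<\rho<1$ and $\Lambda<\infty$.

(i) If $\kappa>0$, then $\mathbb P(\hat d=d^*)\to1$.

(ii) If $\kappa<0$, or if $\delta<\Delta$, then $\mathbb P(\hat d=d^*)\to0$.

When $\delta<\Delta$, exact recovery thus fails even if the limiting likelihood has its unique maximum at the true proportion $\rho$.

*Proof:* By (3) and (F1), $g_n(d)/c_n-g(d/p)\to0$ uniformly for $d/p$ in compact subsets of $(0,1)$. Since $u_d\le\log(r\theta_n)\le C\sqrt{c_n}$, (5) bounds both terms by $Ct(1-t)$ at $t=d/p$. The convergence is therefore uniform in $d$. This settles the case $\kappa<0$.

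Let $\alpha_d$ be the mean of $\xi_1,\dots,\xi_d$, and $\beta_d$ the mean of the other $\xi_i$. Then $\tilde\tau_d=(\tau_d-1)/\sqrt{c_n}$ equals $T(\sqrt{c_n},\alpha_d,\beta_d)$ for a smooth function $T$, with $T(0,\alpha,\beta)=(\alpha+\beta)/2$. So $\tilde\tau_d$ has a deterministic limit $\tau_*$ whenever $d/p\to\rho$. Condition (6) reads $\xi_{d+1}\le\tilde\tau_d\le\xi_d$.

*Situation $\kappa>0$:* The unique maximizer of $g$ is $\rho$, so $\hat d/p\to\rho$ and $\tilde\tau_{\hat d}\to\tau_*$. Differentiation shows that the one-sided derivatives $g'(\rho\pm)$ are positive multiples of $Q(\rho\pm)-\tau_*$. Hence $Q(\rho+)<\tau_*<Q(\rho-)$. By (F3), $\xi_{d^*+1}<\tilde\tau_{\hat d}<\xi_{d^*}$ with probability tending to 1. Then (6) forces $\hat d=d^*$.

*Situation $\delta<\Delta$:* Let $\mathcal A$ be the set of matrices $M$ for which (6) holds at $d=d^*$. It suffices to show that $\mathbb P(M\in\mathcal A)\to0$. We construct many deformations of $M$, each with almost the same law as $M$, of which at most one belongs to $\mathcal A$.

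Both $\xi_{d^*}$ and $\xi_{d^*+1}$ tend to $E_0=Q(\rho)$, where $F$ has positive density. If $\tau_*\ne E_0$ we are done, so assume $\tau_*=E_0$.

*Step 1: the threshold is almost deterministic.* By Ky Fan's principle, $\sum_{i\le d}\xi_i$ is a locally Lipschitz function of the standard Gaussian matrix $\Sigma^{-1/2}Y$. Its squared gradient is at most $4\theta_n\operatorname{tr}W/p$. The Gaussian Poincaré inequality bounds its variance by $4\theta_n^2$. So $\alpha_{d^*}$ and $\beta_{d^*}$ have variances $O(p^{-2})$. The numbers $E_n=T(\sqrt{c_n},\mathbb E\alpha_{d^*},\mathbb E\beta_{d^*})$ tend to $E_0$, and for fixed $L\ge1$,
$$\mathbb P\big(|\tilde\tau_{d^*}-E_n|>L/(8p)\big)\le C/L^2+o(1).\tag{13}$$

*Step 2: a local shift barely changes the law.* We use a change of variables in the manner of [14], with the two-sided deformation familiar from Mermin–Wagner arguments [18].

Write $h[x,y]=(h(x)-h(y))/(x-y)$, with $h[x,x]=h'(x)$. For every $\varepsilon>0$ there is a smooth $h:\mathbb R\to[0,1]$, equal to 1 near $E_0$ and supported in a fixed small neighbourhood of $E_0$, such that
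$$\int h\,dF\le\varepsilon,\qquad\iint h[x,y]^2\,dF(x)\,dF(y)\le\varepsilon .$$
Indeed, as a bump is contracted towards $E_0$, its divided differences keep a constant norm in $L^2(\mathbb R^2)$ and tend weakly to zero. Suitable convex combinations then have small norm, and $F$ has a bounded density.

For $s=O(1/p)$, let $M_s=M+sh(M)$. For large $n$, this map is a diffeomorphism of $\{M:I+\sqrt{c_n}M>0\}$ that preserves the order of the eigenvalues. Its Jacobian is $\prod_{i\le j}(1+sh[\xi_i,\xi_j])$. The density of $M$ is proportional to
$$(\det W)^{(N-p-1)/2}\exp\big(-\tfrac N2\operatorname{tr}\Sigma^{-1}W\big).$$
Let $\mathcal K(s)\ge0$ be the Kullback–Leibler divergence of the law of $M_s$ from that of $M$. The trace terms are linear in $s$, so they cancel in the sum
$$\mathcal K(s)+\mathcal K(-s)=-\mathbb E\sum_{i\le j}\log\big(1-s^2h[\xi_i,\xi_j]^2\big)-\frac{N-p-1}2\,\mathbb E\sum_i\log\Big(1-\frac{c_ns^2h(\xi_i)^2}{\lambda_i^2}\Big).$$
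When $h(\xi_i)\ne0$, $\lambda_i$ is bounded away from zero. By (F1) and $Nc_n=p$, the right side is at most $Cp^2s^2\varepsilon+o(1)$, with $C$ independent of $h$. Pinsker's inequality gives
$$\mathbb P(M_s\in\mathcal A)\ge\mathbb P(M\in\mathcal A)-Cp|s|\sqrt\varepsilon-o(1).\tag{14}$$

*Step 3: different shifts are incompatible.* Fix an integer $J$. For $1\le j\le J$, put $s_j=jL/p$ and $y_j=\tilde\tau_{d^*}(M_{s_j})-s_j$. With probability tending to 1, $h(\xi_{d^*})=h(\xi_{d^*+1})=1$. In that case $M_{s_j}\in\mathcal A$ means that $y_j\in[\xi_{d^*+1},\xi_{d^*}]$.

The shift changes $\tilde\tau_{d^*}$ by at most $Cs_j\,p^{-1}\sum_ih(\xi_i)\le Cs_j(\varepsilon+o_P(1))$. Take $\varepsilon$ small enough that $CJ\varepsilon<1/8$. By (13), outside an event of probability $C/L^2+o(1)$,
$$|y_j-(E_n-jL/p)|\le L/(4p)\qquad\text{for all }j.$$
By Lemma 2, outside an event of probability $CJ/L+o(1)$, each open interval with centre $E_n-(j+\frac12)L/p$ and radius $L/(4p)$ contains an eigenvalue of $M$.

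An eigenvalue then lies strictly between any two of the $y_j$. So at most one $M_{s_j}$ belongs to $\mathcal A$. Averaging (14) over $j$ gives
$$\limsup_n\mathbb P(M\in\mathcal A)\le1/J+CJ/L+CJL\sqrt\varepsilon .$$
Let $\varepsilon\to0$, then $L\to\infty$, then $J\to\infty$. □

When $c=0$ and $\rho=1/2$, ML succeeds as soon as the limiting spectrum splits.

**Corollary 1:** Assume (7) with $c=0$ and $\rho=1/2$. Then $\mathbb P(\hat d=d^*)$ tends to 1 if $\Lambda>1/2$, and to 0 if $\Lambda<1/2$.

*Proof:* We may assume $\Lambda<\infty$. Here $\Delta=2$ and $\Lambda=\delta^2/8$, so it suffices to prove that $\kappa>0$ when $\delta>2$.

Let $X+\delta/2$ have law $F$. Then $X$ is symmetric, with variance $\delta^2/4+1$. Its density is at most $1/\pi$, because a nonreal root of $\psi(\omega)=x$ satisfies $|\omega-\delta|^{-2}+|\omega|^{-2}=2$. Its support avoids $(-e,e)$, where
$$e=\max_{0<y<\delta/2}\big(\psi(\delta/2+y)-\delta/2\big)=\max_{0<y<\delta/2}y\Big(1-\frac1{\delta^2/4-y^2}\Big)>0 .$$
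By contour integration, the integral of $x\,dF(x)$ over the upper component is the residue of $\psi(\omega)(\psi(\omega)-\omega)\psi'(\omega)$ at $\delta$, namely $\delta/2+1/(4\delta)$. Thus $|X|$ has mean $w$ and variance $s^2$ with
$$w=\frac{\delta+1/\delta}2,\qquad s^2=\frac12-\frac1{4\delta^2},\qquad\frac{s^2}{w^2}=\frac{2\delta^2-1}{(\delta^2+1)^2}\le\frac7{25}.$$

By symmetry $\tau_*=\delta/2$, which lies in the gap. So $g'(\frac12-)>0>g'(\frac12+)$. Since $g$ tends to zero at both ends, it remains to show that $g(t)<g(1/2)$ for $t=(1-q)/2$ and $0<q<1$.

Let $U(q)$ be the integral over $[0,q]$ of the increasing quantile function of $|X|$. Then $2g(t)=(w-U(q))^2/(1-q^2)$, so we need
$$w-U(q)<w\sqrt{1-q^2}.\tag{15}$$

If $q>s^2/w^2$, the Cauchy–Schwarz inequality gives
$$w-U(q)\le w(1-q)+s\sqrt{q(1-q)}<w\sqrt{1-q}\,\big(\sqrt{1-q}+q\big).$$
Then (15) follows from $\sqrt{1-q}+q\le\sqrt{1+q}$.

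If $q\le s^2/w^2$, then $w(1-\sqrt{1-q^2})\le wq^2/1.96$, while the density bound gives $U(q)\ge eq+\pi q^2/4$. For $\delta\le2.7$ we have $w/1.96<0.784<\pi/4$. For $\delta>2.7$, the choice $y=1/2$ gives $e>0.18$, while $wq/1.96\le s^2/(1.96w)<0.17$. So (15) holds in both cases. □

### 3.5 The required sample size

**Corollary 2:** In the Gaussian model, let $n\to\infty$ with $p\ge3$ and $\limsup p/n<1$. The parameters $p,d^*,a,b$ may otherwise vary arbitrarily.

(i) If $n\gamma/p\to\infty$, then $\mathbb P(\hat d=d^*)\to1$.

(ii) If $n\gamma/p\to0$, then $\hat d$ is not consistent. If also $p\to\infty$, then $\mathbb P(\hat d=d^*)\to0$.

(iii) If $p$ is bounded, then $\hat d$ is consistent if and only if $n\gamma\to\infty$.

*Proof:* By (1), $r-1=O_P(\sqrt{c_n})$, so (i) follows from Proposition 1(i).

Suppose that $p$ and $n\gamma$ are bounded along a subsequence. Take $b=1$ and $P$ diagonal. Along a further subsequence, $p$ and $d^*$ are constant and $\sqrt N(\theta_n-1)$ converges. Then $\sqrt N(W-I)$ converges in law to a Gaussian symmetric matrix with full support. Jointly in $d$, $2Ng_n(d)$ converges in law to the between-group variance of the eigenvalues of this matrix, split at $d$. Near a projection of rank $d'\in\{1,\dots,p-1\}\setminus\{d^*\}$, the split at $d'$ is strictly better than the split at $d^*$. The error probability therefore stays bounded away from zero. With (i), this proves (iii).

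For (ii), it remains to treat subsequences satisfying (7) with $\Lambda=0$. Proposition 2(ii) applies if $\rho\in\{0,1\}$. Otherwise $\delta=0<\Delta$, and Proposition 3(ii) applies. □

## 4 Numerical illustration

The numbers below are evaluations of the preceding formulas; no new simulation was run.

### 4.1 The introductory example of Bouveyron, Celeux and Girard

The first experiment of [8] has $p=50$, $d^*=20$, $n=250$ and $b=1$.

| $a$ | $N\gamma/p$ | $\delta$ | $\Delta$ | $\hat d$ reported in [8] |
|---|---|---|---|---|
| 6 | 1.90 | 11.16 | 5.93 | 20 |
| 3 | 0.74 | 4.46 | 3.66 | 20 |
| 1.5 | 0.10 | 1.12 | 2.43 | 28 |

The one reported failure is the one case with $\delta<\Delta$, in agreement with Proposition 3(ii).

### 4.2 Influence of the ambient dimension

Fix $d^*$ and $\theta=a/b$, and let $p\to\infty$. Then $p\gamma\to d^*(\theta-1-\log\theta)$, and Proposition 2 gives the critical sample size
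$$n\sim\frac{32}{9\pi^2}\,\frac{p^2}{d^*(\theta-1-\log\theta)}.$$
For $p=1000$, $d^*=5$ and $\theta=2$, this is about $2.3\times10^5$. By comparison, the threshold of [4], at which the signal eigenvalues leave the noise bulk, is $n=p/(\theta-1)^2=1000$.

## 5 Discussion

When $p\ge3$ and $p/n$ stays below 1, the unpenalized likelihood needs a sample size of order $p/\gamma$. How demanding this is depends on $d^*/p$. For $d^*\sim p/2$ and $1\ll p\ll n$, ML works down to the point where the two groups of sample eigenvalues merge. For fixed $d^*$ and $a/b$, it needs a sample size quadratic in $p$. Below that size, splitting the noise eigenvalues into two groups gains more likelihood than isolating the signal, and the criteria of [1], [9], [13] are preferable.

Proposition 1(i) involves no distributional assumption. For fixed $p$, it gives strong consistency whenever $W$ converges almost surely to a positive definite $\Sigma'$ such that $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ has condition number below $1+\sqrt{8\gamma}/3$. This includes stationary ergodic data with covariance $\Sigma$, and PPCA models whose signal eigenvalues are unequal but close enough.

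Three boundary cases are not settled by the sharp results: $\Lambda=\Lambda_\rho(c)$ in Proposition 2, $\kappa=0$ with $\delta\ge\Delta$ in Proposition 3, and $p/n\to1$. For general $c$ and $0<\rho<1$, we also do not know whether $\{\delta:\kappa>0\}$ is a half-line.
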